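# Sharp bounds on the value of personalized pricing under partial credibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed seller of $N\ge2$ products posts prices and segments unit-demand consumers by advising them. Hu and Lei showed that personalized pricing cannot raise her highest equilibrium profit when the advice is cheap talk. We ask how much of this result survives when her announced advice rule binds with probability $\chi<1$. Over all markets with finitely many states, the supremum of the factor by which personalized pricing raises that profit is exactly $N-(N-1)(1-\chi)^{1/(N-1)}$. This equals $1+\chi$ for two products and tends to $1+\ln\frac1{1-\chi}$ as $N$ grows. It is approached in markets where personalized pricing is worthless under both cheap talk and full commitment. When each state has a unique efficient action, we also give a necessary and sufficient condition on values and costs for irrelevance to hold at every prior and every $\chi$.

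## 1 Introduction

Sellers who advise their customers usually have some credibility, but not complete credibility. A platform may publish a recommendation policy and occasionally override it. A financial adviser may follow a protocol that is audited only some of the time. Such sellers can often tailor prices as well as advice, and it is natural to ask how much this ability is worth.

Hu and Lei (2023a) settle the question for a seller with no credibility. Under cheap talk, every message she uses must earn her the same profit. A single price list with a common margin then does as well as any system of personalized prices. They also give an example in which this irrelevance fails under full commitment. We study the range in between, using the model of partial credibility of Lipnowski, Ravid, and Shishkin (2022) and Min (2021). The seller announces an advice rule, which is followed with probability $\chi$. Otherwise she secretly chooses the message herself.

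Our main result, Proposition 1, finds the exact worst case. In any finite-state market with $N\ge2$ products and credibility $\chi<1$, personalized pricing multiplies the seller's highest equilibrium profit by at most
$$
\rho(N,\chi)=N-(N-1)(1-\chi)^{1/(N-1)},
$$
and no smaller factor is valid. At $\chi=0$ this is the irrelevance result. For small $\chi$ the largest proportional gain is $\chi+O(\chi^2)$, whatever the number of products. As $\chi$ approaches one, the factor approaches $N$.

The markets that approach the bound work differently from the commitment example of Hu and Lei. In that example, a cheap product tempts consumers who are meant to buy an expensive one. In our markets only one product creates surplus in each state, so a fully committed seller extracts all surplus with one price list. The difficulty is that a partially credible seller needs to sell *the same product at two prices*.

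To see why, take two products and $\chi=1/2$. Almost all consumers are ordinary, and product 1 creates a surplus of 1 for them. Whenever the seller can override her rule, she sends the consumer to a most profitable offer, so at least half of the ordinary consumers end up at such an offer. Product 2 is very bad for them. However, it is so good for a rare group that, pooled with this group, half of the ordinary consumers will buy it at margin 2. Serving the other half with product 1 brings total profit to about $3/2$.

Now add a second rare group, for whom product 1 creates a surplus of 2 and product 2 is disastrous. The overriding seller sends these consumers to a most profitable offer too, and their presence would ruin the recommendation of product 2. Hence product 1 must also be on offer at the top margin. With personalized prices it can be sold at both margins. A single price list has to choose, and earns about 1 either way.

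Proposition 2 identifies the environments in which irrelevance does extend to all priors and all credibility levels, assuming that efficient actions are unique. Section 5 considers two restricted classes of markets. With two states, the exact worst-case factor is $(1+2\chi)/(1+\chi)$. When values always cover costs, the factor is at most $1+\chi$.

## 2 Literature

The closest paper is Hu and Lei (2023a). We use their market model, and Lemma 1(a) below is their common-margin argument. They build on Lipnowski and Ravid (2020) and prove irrelevance at $\chi=0$. Hu and Lei (2023b) study partial credibility in a credence goods market with two problem types. To our knowledge, the worst-case gain from personalized pricing has not previously been determined for any $\chi\in(0,1)$.

Our communication protocol comes from Min (2021) and Lipnowski, Ravid, and Shishkin (2022). The latter characterize the sender's best payoff by concavifying a capped value function. Constraint (IC-S) and Lemma 1(b) are versions of their ideas for our setting, and we derive both directly.

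Bergemann, Heumann, and Morris (2022) and Cai, Li, and Wu (2025) study a fully committed seller who chooses both a menu and the buyer's information. Cai, Li, and Wu assume nonnegative values and no production costs. They show that one price for all products secures half of the first-best surplus and that two price levels secure three fifths. With two products, their tight guarantee is two thirds. At $\chi=1$, the constants in our Propositions 3 and 4 correspond to their two thirds and one half. The proof of Proposition 4 uses, as they do, the pooling of low-value states with high-value ones.

Another literature bounds the gain from price discrimination when segments are exogenous. Malueg and Snyder (2006) bound it by the number of markets. Gallego and Berbeglia (2021), extending Berbeglia and Joret (2020), obtain a tight bound that is logarithmic in the spread of the personalized prices. The last step of our upper bound is the equal-revenue calculation familiar from this work. Here, however, the segments are chosen by the seller and prices are unrestricted. In particular, our lower bound must hold against every way of resegmenting the market under every price list.

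## 3 Model

A seller (she) offers products $a_1,\dots,a_N$ to a continuum of unit-demand consumers. A consumer (he) chooses from $A=\{a_0,a_1,\dots,a_N\}$, where $a_0$ means no purchase. His state $\omega$ lies in a finite set $\Omega$ and has prior $\mu_0$. Action $a$ has value $v(\omega,a)$ and cost $c(a)\ge0$, both zero for $a_0$. We call $(\Omega,v,c,\mu_0)$ a *market*.

**Payoffs.** A price list is a map $p:A\to[0,\infty)$ with $p(a_0)=0$. The consumer gets $v(\omega,a)-p(a)$, and the seller gets the *margin* $p(a)-c(a)$. Both are risk-neutral. The *surplus* is $s(\omega,a)=v(\omega,a)-c(a)$.

**Timing.** The seller first announces a finite message set, a rule assigning a distribution over messages to each state, and her prices. Under *uniform pricing* there is one price list. Under *personalized pricing* there is one for each message. She then observes the state. With probability $\chi$, her *credibility*, the message is drawn from the rule. With probability
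$$
q=1-\chi
$$
she overrides the rule and picks any message. The consumer sees the message, but not how it was generated, and chooses an action. We consider perfect Bayesian equilibria of the game that follows the announcement.

**Segmentation.** A *segment* is a nonzero, nonnegative measure $\lambda$ on $\Omega$. Its size is its total mass $|\lambda|$, and its belief is $\lambda/|\lambda|$. Write
$$
s(\lambda,a)=\frac1{|\lambda|}\int s(\cdot,a)\,d\lambda,\qquad \pi^*(\lambda)=\max_{a\in A}s(\lambda,a).
$$
Let $\delta_\omega$ be the unit mass at $\omega$, and let $\pi^*(\omega)=\pi^*(\delta_\omega)$. Inequalities between measures hold state by state.

An *outcome* consists of segments $\lambda_1,\dots,\lambda_K$ that sum to $\mu_0$, with a price list $p_k$ and a mixed action $\alpha_k$ for each. Let $u_k$ be the expected margin in segment $k$. The seller's profit is $\sum_k|\lambda_k|u_k$. Let $T=\max_k u_k$, and call segment $k$ *top* if $u_k=T$.

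**Equilibrium segmentation.** An outcome arises in equilibrium after some announcement if and only if
$$
\alpha_k\text{ is optimal for the consumer given }\lambda_k\text{ and }p_k,\text{ for every }k,\tag{IC-C}
$$
$$
\sum_{k\text{ top}}\lambda_k\ \ge\ q\mu_0.\tag{IC-S}
$$
The second condition is necessary because an overriding seller sends only the most profitable messages. For sufficiency, let $\Lambda$ be the sum of the top segments. In state $\omega$, let the overriding seller send top message $k$ with probability $\sigma(k|\omega)=\lambda_k(\omega)/\Lambda(\omega)$, or any top message if $\Lambda(\omega)=0$. When $\chi\mu_0(\omega)>0$, let the rule send each message $k$ with probability
$$
\frac{\lambda_k(\omega)-q\mu_0(\omega)\sigma(k|\omega)}{\chi\mu_0(\omega)}.
$$
These numbers are nonnegative by (IC-S), sum to one, and generate the required segments.

### 3.1 Seller's highest equilibrium payoffs

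Let $P_\chi$ be the supremum of profit over equilibrium outcomes. Let $U_\chi$ be the supremum over those in which all price lists coincide. Then $0\le U_\chi\le P_\chi$, both are nondecreasing in $\chi$, and neither exceeds the first-best surplus $\int\pi^*(\omega)\,d\mu_0$. Rescaling $\mu_0$ rescales all these quantities, so our examples use unnormalized priors.

In an equilibrium outcome, any action $a$ that segment $k$ takes has margin at most $s(\lambda_k,a)$, since the consumer could choose $a_0$. Hence $u_k\le\pi^*(\lambda_k)$. If $u_k>0$, fix a highest-margin action $a$ in the support of $\alpha_k$ and call it the segment's *target*. The target is a product, it is optimal for the segment, and
$$
s(\lambda_k,a)\ \ge\ p_k(a)-c(a)\ \ge\ u_k.\tag{1}
$$
Let $\nu_a$ be the sum of the segments with target $a$, and let $\tau_a\le\nu_a$ be the sum of the top segments among them. If $T>0$, then (IC-S) reads
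$$
\sum_a\tau_a\ge q\mu_0.\tag{2}
$$

Call $(z,\Lambda)$ a *plan* if $z>0$, $q\mu_0\le\Lambda\le\mu_0$, and $\Lambda$ is a nonempty finite sum of segments, each with $\pi^*\ge z$. Its *remainder* is $R=\mu_0-\Lambda$, and its *value* is
$$
V(z,\Lambda)=z|\Lambda|+\int\min\{\pi^*(\omega),z\}\,dR.
$$
Moving states with $\pi^*(\omega)\ge z$ from $R$ to $\Lambda$ leaves the value unchanged. We may therefore assume, when convenient, that $\pi^*(\omega)<z$ on the support of $R$.

**Lemma 1.** *(a) Every plan satisfies $z|\Lambda|\le U_\chi$. (b) Every plan satisfies $V(z,\Lambda)\le P_\chi$. If $P_\chi>0$, then $P_\chi$ is the supremum of the values of plans.*

*Proof.* (a) Put margin $z$ on every product. Use the segments of $\Lambda$, and use $R$ as one more segment if it is nonzero. Consumers now rank products by surplus, so each segment of $\Lambda$ willingly buys its highest-surplus product. The remainder yields $0$ or $z$. Thus the segments of $\Lambda$ are top and (IC-S) holds.

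(b) Treat $\Lambda$ as in (a). Reveal the state to the other consumers and charge them the common margin $\min\{\pi^*(\omega),z\}$. This earns $V(z,\Lambda)$.

Conversely, take an equilibrium outcome with positive profit. Set $z=T$ and start with $\Lambda$ equal to the sum of the top segments. For each other segment $\lambda_k$, let $a$ attain $\pi^*(\lambda_k)$. If $s(\lambda_k,a)\ge T$, add $\lambda_k$ to $\Lambda$. Otherwise write $\lambda_k=\lambda^++\lambda^-$, where $\lambda^+$ is the restriction to states with $s(\omega,a)\ge T$. Choose $\theta\in[0,1)$ with
$$
\int\bigl(s(\cdot,a)-T\bigr)\,d(\lambda^++\theta\lambda^-)=0,
$$
and add $\lambda^++\theta\lambda^-$ to $\Lambda$. On the support of $\lambda^-$ we have $\min\{\pi^*(\omega),T\}\ge s(\omega,a)$. So in either case the consumers of $\lambda_k$ contribute at least $|\lambda_k|u_k$ to the value of the resulting plan. ∎

### 3.2 The largest gain from personalized pricing

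**Proposition 1.** *Let $N\ge2$ and $\rho(N,\chi)=N-(N-1)(1-\chi)^{1/(N-1)}$.*

*(a) For every $\chi\in[0,1]$, every market with $N$ products satisfies $P_\chi\le\rho(N,\chi)\,U_\chi$.*

*(b) For every $\chi\in(0,1)$ and $\eta>0$, there is a market with $N$ products and $2N-1$ states in which $U_0>0$ and*
$$
P_\chi\ge(\rho(N,\chi)-\eta)\,U_\chi,\qquad U_\chi\le(1+\eta)\,U_0,\qquad P_0=U_0,\qquad P_1=U_1.
$$

In the markets of part (b), credibility and personalized pricing are strong complements. Starting from cheap talk and one price list, personalized pricing alone adds nothing, and credibility $\chi$ alone adds almost nothing. Together they multiply profit by nearly $\rho(N,\chi)$.

*Proof of (a).* Take an equilibrium outcome with positive profit, and consider the products with $\nu_a\ne0$. Let $\bar u_a\in(0,T]$ be the size-weighted average of $u_k$ over the segments with target $a$. By (1), $s(\nu_a,a)\ge\bar u_a$, and $s(\tau_a,a)\ge T$ whenever $\tau_a\ne0$.

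Let $z_1<\dots<z_I$ be the distinct values of $\bar u_a$, so $I\le N$, and let $z_0=0$. Define
$$
\Lambda_i=\sum_{a:\ \bar u_a\ge z_i}\nu_a+\sum_{a:\ \bar u_a<z_i}\tau_a,\qquad G_i=|\Lambda_i|>0.
$$
Every nonzero summand has $\pi^*\ge z_i$, and $\Lambda_i\ge q\mu_0$ by (2). Thus $(z_i,\Lambda_i)$ is a plan, and Lemma 1(a) gives $z_iG_i\le U_\chi$. Moreover, $1\ge G_1\ge\dots\ge G_I\ge q$.

Put $\theta_i=G_{i+1}/G_i$ for $i<I$ and $\theta_i=1$ for $I\le i<N$. Profit is at most
$$
\sum_a\bar u_a|\nu_a|\ \le\ \sum_{i=1}^I(z_i-z_{i-1})G_i\ =\ z_IG_I+\sum_{i<I}z_iG_i(1-\theta_i)\ \le\ U_\chi\Bigl(N-\sum_{i=1}^{N-1}\theta_i\Bigr).
$$
The product of the $\theta_i$ is $G_I/G_1\ge q$. By the inequality of arithmetic and geometric means, their sum is at least $(N-1)q^{1/(N-1)}$. ∎

### 3.3 Markets that approach the bound

*Proof of (b).* Let $n=N-1$, $r=q^{1/n}$ and $M=1/q$. Define
$$
t_j=r^{-(j-1)}\quad(1\le j\le n+1),\qquad w_j=\frac{r^{j-1}-r^j}{\chi}\quad(1\le j\le n).
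$$
Then $1=t_1<\dots<t_{n+1}=M$ and $\sum_jw_j=1$. Also,
$$
\chi w_jt_j=1-r,\qquad\quad q+\chi\sum_{j>J}w_j=\frac1{t_{J+1}}\quad(0\le J\le n).\tag{3}
$$
Take a large parameter $D>M$ and set
$$
\epsilon=D^{-n-1},\qquad L=D^{2n+2},\qquad B_j=D^{n+1-j}\ \ (1\le j\le n+1),\qquad H=M+\frac q\epsilon\sum_{j=1}^nw_jB_j.
$$
There are $n$ ordinary states $\omega_j$ and $n+1$ rare states $\omega_1',\dots,\omega_n',\omega^*$. Their masses and surpluses are as follows, for $j=1,\dots,n$.

| State | Mass | $a_j$ | $a_i$ with $i\le n$, $i\ne j$ | $a_N$ |
|---|---|---|---|---|
| $\omega_j$ | $w_j$ | $t_j$ | $-L$ | $M-B_j$ |
| $\omega_j'$ | $\epsilon$ | $M$ | $-L$ | $-L$ |
| $\omega^*$ | $\epsilon$ | $-L$ | $-L$ | $H$ |

Giving each product cost $L$ and value $s+L\ge0$ produces these surpluses. Below, the constants in $O(\cdot)$ depend only on $N$ and $\chi$.

*The two extremes.* Part (a) gives $P_0=U_0$. Full revelation with common margin 1 gives $U_\chi\ge U_0\ge1$. At $\chi=1$, pool $\omega_j$ with $\omega_j'$ and price $a_j$ at its expected value in that pool. Reveal $\omega^*$ and price $a_N$ at its value there. In each segment, all other products have negative surplus and positive margins. This is a uniform-price equilibrium outcome that earns the first-best surplus, so $P_1=U_1$.

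*Personalized pricing.* By the choice of $H$, the segment $\epsilon\delta_{\omega^*}+q\sum_jw_j\delta_{\omega_j}$ has surplus exactly $M$ from $a_N$. Together with the segments $\epsilon\delta_{\omega_j'}$, it forms a plan with $z=M$. By Lemma 1(b) and (3),
$$
P_\chi\ge qM+\chi\sum_jw_jt_j=1+n(1-r)=\rho(N,\chi).
$$

*Uniform pricing.* It remains to prove that $U_\chi\le1+O(1/D)$. Fix any equilibrium outcome with one price list $p$ and with $T>0$.

*Step 1: mismatches are negligible.* For each product $a$, (1) gives $\int s(\cdot,a)\,d\nu_a\ge0$. The positive part of $s(\cdot,a)$ has $\mu_0$-integral $O(D^n)$. Hence
$$
\nu_a\{\omega:s(\omega,a)=-L\}=O(D^n/L)=O(\epsilon/D).\tag{4}
$$

*Step 2: none of $a_1,\dots,a_n$ is discounted.* By (2), top segments contain mass at least $q\epsilon$ of $\omega_j'$. By (4), targets other than $a_j$ account for only $O(\epsilon/D)$ of it. So for large $D$, some top segment has target $a_j$, and (1) gives
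$$
T\le p(a_j)-c(a_j)\le M\qquad(1\le j\le n).\tag{5}
$$

*Step 3: low ordinary states can hardly be sold anything but $a_N$.* Let $J$ be the number of indices $j\le n$ with $t_j\le T-1/D$. Then $T\le t_{J+1}+1/D$, where the case $J=n$ uses $T\le M$. For $j\le J$, (1) and (5) give
$$
0\le\int\bigl(s(\cdot,a_j)-T\bigr)\,d\nu_{a_j}\le-\frac{\nu_{a_j}(\omega_j)}D+M\epsilon.
$$
Combining this with (4),
$$
\sum_{a\ne a_N}\nu_a(\omega_j)=O(D^{-n})\qquad(j\le J).\tag{6}
$$

*Step 4: $a_N$ serves little more than a share $q$ of each low state.* Let $x_j=\nu_{a_N}(\omega_j)-qw_j$. For $j\le J$, (2) and (6) give $x_j\ge-O(D^{-n})$, so $B_jx_j\ge-O(1)$. For $J<j\le n$, we have $x_j\ge-1$, so $B_jx_j\ge-B_{J+1}$. On the other hand,
$$
0\le\int s(\cdot,a_N)\,d\nu_{a_N}\le M|\mu_0|+\epsilon(H-M)-\sum_{j=1}^nB_j\nu_{a_N}(\omega_j)=M|\mu_0|-\sum_{j=1}^nB_jx_j.
$$
Since $B_{J+1}\ge1$, every term therefore satisfies $B_jx_j\le O(B_{J+1})$. For $j\le J$ we have $B_j\ge DB_{J+1}$, and so $x_j\le O(1/D)$.

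*Step 5: profit.* By (6), Step 4 and (3), the segments with positive profit have total mass at most
$$
q\sum_{j\le J}w_j+\sum_{j>J}w_j+O(1/D)=\frac1{t_{J+1}}+O(1/D).
$$
Each earns at most $T\le t_{J+1}+1/D$ per consumer. Profit is thus at most $1+O(1/D)$, uniformly over outcomes. Taking $D$ large proves (b). ∎

Since $n(1-q^{1/n})\le\ln(1/q)$, with equality in the limit $n\to\infty$, we obtain a sharp bound that does not depend on the number of products. (With one product, the proof of (a) gives $P_\chi=U_\chi$.)

**Corollary 1.** *For every $\chi\in[0,1)$, the supremum of $P_\chi/U_\chi$ over all markets with $U_\chi>0$ is $1+\ln\frac1{1-\chi}$.*

## 4 When does irrelevance survive?

Proposition 1 shows that irrelevance does not extend to any $\chi\in(0,1)$ without restrictions on the market. We now ask which restrictions on values and costs are needed. Fix $(\Omega,v,c)$ and assume that in each state a unique action $e(\omega)\in A$ maximizes surplus. Call it the *efficient* action. Uniqueness holds for generic values and costs. Consider two conditions on a state $\omega$:

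1. Its efficient action is nowhere worth more: $v(\omega',e(\omega))\le v(\omega,e(\omega))$ for every $\omega'$.
2. Its efficient action stays efficient in every state with higher surplus: $e(\omega')=e(\omega)$ whenever $\pi^*(\omega')>\pi^*(\omega)$.

Under condition 1, the seller can extract the surplus of state $\omega$ at a price that tempts nobody else. Every state in the credence-good setup of Hu and Lei (2023a) is of this kind. Under condition 2, she can instead pool state $\omega$ with better states at no cost in efficiency.

**Example 1.** In the commitment example of Hu and Lei (2023a), the two products have surpluses $(1,0)$ in the first state and $(2,3)$ in the second. The first state violates both conditions, and irrelevance fails under full commitment.

**Example 2.** In the market of Section 3.3, state $\omega_j$ violates condition 1 because of $\omega_j'$, and condition 2 because of $\omega^*$. Irrelevance holds under full commitment but fails under partial credibility.

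**Proposition 2.** *Suppose that each state has a unique efficient action. If every state satisfies condition 1 or condition 2, then $P_\chi=U_\chi$ for every prior and every $\chi\in[0,1]$. Otherwise, $P_\chi>U_\chi$ for some $\chi\in(0,1)$ and some prior supported on at most three states.*

*Proof.* See Appendix A.1. ∎

The proof of the second statement has two cases, which correspond to the two examples.

## 5 Discussion

The markets of Section 3.3 have at least three states, and their products destroy surplus when mismatched. Removing either feature limits the gain.

### 5.1 When there are two states

**Proposition 3.** *For every $\chi\in[0,1]$, every two-state market satisfies*
$$
P_\chi\le\frac{1+2\chi}{1+\chi}\,U_\chi.
$$
*The constant cannot be lowered, even with two products, nonnegative values and zero costs.*

*Proof.* See Appendix A.2. ∎

For $\chi>0$ this constant is below $\rho(2,\chi)=1+\chi$. So the three states in our two-product construction are necessary. An analysis confined to two states would never find a gain above 50 percent, whereas the factor in Corollary 1 is unbounded as $\chi\to1$.

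### 5.2 When values always cover costs

**Proposition 4.** *If $s(\omega,a)\ge0$ for all $\omega$ and $a$, then $P_\chi\le(1+\chi)U_\chi$ for every $\chi\in[0,1]$ and any number of products.*

*Proof.* Take an equilibrium outcome with profit above $U_\chi$, so that $T>U_\chi$. Fix $z\in(U_\chi,T]$ and let $W=\sum_{k:\,u_k\ge z}|\lambda_k|u_k$. Because surplus is nonnegative, a segment with $u_k\ge z$ can absorb any other consumers, up to a total size of $|\lambda_k|u_k/z$, and still have $\pi^*\ge z$. Filling these segments from the others gives a plan $(z,\Lambda)$ with $|\Lambda|=\min\{1,W/z\}$.

By Lemma 1(a), $U_\chi\ge\min\{z,W\}$, and therefore $W\le U_\chi$. The segments with $u_k<z$ have total mass at most $\chi$, so profit is at most $U_\chi+\chi z$. Let $z$ decrease to $U_\chi$. ∎

For this class, Propositions 3 and 4 place the worst-case factor between $(1+2\chi)/(1+\chi)$ and $1+\chi$. These differ by less than $\chi^2$ for $\chi>0$. We have not determined the exact value.

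### 5.3 Concluding remarks

A ban on personalized pricing costs a seller with little credibility only a small share of her profit, regardless of values, costs and the size of her product line. A seller with high but imperfect credibility and many products can lose nearly all of it.

These are worst-case statements about seller-optimal equilibria and deterministic price lists. The extremal markets depend on $\chi$ and involve rare states with large stakes. We leave open how much of the gain the seller could recover by posting a single menu of lotteries over products.

## References

Berbeglia, G., and G. Joret. 2020. "Assortment Optimisation under a General Discrete Choice Model: A Tight Analysis of Revenue-Ordered Assortments." *Algorithmica* 82.

Bergemann, D., T. Heumann, and S. Morris. 2022. "Screening with Persuasion." arXiv:2212.03360.

Cai, Y., Y. Li, and J. Wu. 2025. "Multi-Dimensional Screening with Endogenous Information Disclosure." arXiv:2502.17809, revised version.

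Gallego, G., and G. Berbeglia. 2021. "Bounds and Heuristics for Multi-Product Personalized Pricing." arXiv:2102.03038.

Hu, X., and H. Lei. 2023a. "Irrelevance of Personalized Pricing under Strategic Market Segmentation." arXiv:2303.13295, revised version.

Hu, X., and H. Lei. 2023b. "Credibility in Credence Goods Markets." arXiv:2310.09544.

Lipnowski, E., and D. Ravid. 2020. "Cheap Talk with Transparent Motives." *Econometrica* 88.

Lipnowski, E., D. Ravid, and D. Shishkin. 2022. "Persuasion via Weak Institutions." *Journal of Political Economy* 130.

Malueg, D., and C. Snyder. 2006. "Bounding the Relative Profitability of Price Discrimination." *International Journal of Industrial Organization* 24.

Min, D. 2021. "Bayesian Persuasion under Partial Commitment." *Economic Theory* 72.

## A Appendix

### A.1 Proof of Proposition 2

**Sufficiency.** By Lemma 1(b), it is enough to show that $V(z,\Lambda)\le U_\chi$ for every plan with $\pi^*(\omega)<z$ on the support of its remainder $R$.

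First consider any plan in which every state in the support of $R$ satisfies condition 1 and has $\pi^*(\omega)\le z$. Give each product $a$ the margin
$$
\min\bigl\{z,\ \max\{0,\max_\omega s(\omega,a)\}\bigr\}.
$$
Use the segments of $\Lambda$ and reveal the state on $R$. A product with margin below $z$ gives no consumer a positive payoff. In a segment of $\Lambda$, the highest-surplus product has margin $z$ and gives a nonnegative payoff, so it is optimal. In a revealed state $\omega$, no product gives a positive payoff, while $e(\omega)$ has margin $\pi^*(\omega)$ and gives payoff zero. This is a uniform-price equilibrium outcome with profit $V(z,\Lambda)$.

Now suppose that some states in the support of $R$ violate condition 1. Among them choose $\omega_0$ with the least $\pi^*$, and set $t=\pi^*(\omega_0)$ and $a=e(\omega_0)$. Then $a\ne a_0$, so $0<t<z$. By condition 2, $a$ is efficient in every state with $\pi^*(\omega)>t$. Such states exist because $z>t$. Condition 2 then implies that $a$ is also efficient in any other violating state with $\pi^*(\omega)=t$.

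Let $Q$ be the restriction of $R$ to the states with $e(\omega)=a$ and $\pi^*(\omega)\ge t$. Every state in the support of $R-Q$ satisfies condition 1 and has $\pi^*(\omega)\le t$. Define $z'\in[t,z)$ by
$$
z'(|\Lambda|+|Q|)=z|\Lambda|+\int\pi^*(\omega)\,dQ.
$$
We claim that $(z',\Lambda+Q)$ is a plan. It then has the same value as $(z,\Lambda)$ and falls under the first case.

Take a segment $\lambda$ of $\Lambda$ and a product $b$ with $s(\lambda,b)\ge z$. Choose a fraction $\kappa$ of the restriction of $\lambda$ to $\{s(\cdot,b)>z'\}$ such that
$$
\int\bigl(s(\cdot,b)-z'\bigr)\,d(\lambda-\kappa)=0.
$$
This is possible because the integral is positive when nothing is removed and nonpositive when the whole restriction is removed. Then $\lambda-\kappa$ is zero or has $\pi^*\ge z'$. The states in the support of $\kappa$ have $\pi^*(\omega)>t$, so $a$ is efficient there. Hence
$$
\int\bigl(s(\cdot,a)-z'\bigr)\,d\kappa\ \ge\int\bigl(s(\cdot,b)-z'\bigr)\,d\kappa\ =\int\bigl(s(\cdot,b)-z'\bigr)\,d\lambda\ \ge\ (z-z')|\lambda|.
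$$
Pool $Q$ with all the measures $\kappa$. The integral of $s(\cdot,a)-z'$ over this pool is at least $(z-z')|\Lambda|+\int(\pi^*(\omega)-z')\,dQ=0$. So the pool also has $\pi^*\ge z'$, which proves the claim.

**Necessity.** We first record that the uniform-price optimum exists.

**Lemma 2.** *The supremum $U_\chi$ is attained.*

*Proof.* Prices can be confined to $[0,1+\max|v|]$. Merge segments that have the same set of optimal actions and are either all top or all not top, averaging their mixed actions by size. This preserves profit, (IC-C) and (IC-S). We may thus use $2^{N+1}$ slots for top segments and as many for the others, allowing zero measures.

Treat $T$ as a variable in a bounded closed interval. Require $|\lambda_k|(u_k-T)=0$ in the top slots and $|\lambda_k|(u_k-T)\le0$ in the others. Require the top slots to sum to at least $q\mu_0$ and all slots to sum to $\mu_0$. Write (IC-C) with unnormalized integrals. These conditions define a nonempty compact set whose points give equilibrium outcomes, and profit is continuous on it. ∎

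Let $\omega_0$ violate both conditions. Put $a=e(\omega_0)\ne a_0$ and $t=\pi^*(\omega_0)>0$.

*Case 1: some state $\omega_1$ has $s(\omega_1,a)>t$ and $e(\omega_1)\ne a$.* Give mass one to each of $\omega_0$ and $\omega_1$. The first-best surplus is $W=t+\pi^*(\omega_1)$. An outcome that earns $W$ must allocate efficiently and leave every segment a payoff of zero. It must therefore separate the two states and charge margin $t$ for $a$ in state $\omega_0$. Under one price list, a consumer in state $\omega_1$ could then obtain a positive payoff from $a$. By Lemma 2, $U_1<W$.

The plan with $\Lambda=\delta_{\omega_1}+q\delta_{\omega_0}$ and $z=\pi^*(\Lambda)$ has value tending to $W$ as $q\to0$. Hence $P_\chi>U_1\ge U_\chi$ for $\chi$ close to one.

*Case 2: $a$ is efficient in every state where $s(\cdot,a)>t$.* Since condition 1 fails, there is a state $\omega_1$ with $e(\omega_1)=a$ and $\pi^*(\omega_1)>t$. Since condition 2 fails, there is a state $\omega_2$ with $e(\omega_2)\ne a$ and $\pi^*(\omega_2)>t$. By the case assumption, $s(\omega_2,a)\le t$.

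For $z>t$ and $i=1,2$, define
$$
\phi_i(z)=\max\Bigl\{0,\ \max_{b\in A}\frac{s(\omega_i,b)-z}{z-s(\omega_0,b)}\Bigr\}.
$$
For $z<\pi^*(\omega_i)$, this function is positive and strictly decreasing, and the segment $\delta_{\omega_i}+\phi_i(z)\delta_{\omega_0}$ has $\pi^*\ge z$. For larger $z$ it is zero. The function $\phi_2$ is bounded, because the term $b=a$ is negative and the other denominators are at least $t-s(\omega_0,b)>0$.

For a measure $\lambda$ on the three states, let
$$
y_z(\lambda)=\lambda(\omega_0)-\phi_1(z)\lambda(\omega_1)-\phi_2(z)\lambda(\omega_2).
$$
The definition of $\phi_i$ gives, for every $b\in A$,
$$
\int\bigl(s(\cdot,b)-z\bigr)\,d\lambda\ \le\ -\bigl(z-s(\omega_0,b)\bigr)\,y_z(\lambda).\tag{7}
$$
This inequality is strict if $b\ne a$ and $\lambda(\omega_1)>0$, because then
$$
s(\omega_1,b)-z<s(\omega_1,a)-z\le\phi_1(z)(z-t)\le\phi_1(z)\bigl(z-s(\omega_0,b)\bigr).
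$$

We now choose the prior and the credibility. Let $\bar z=\min\{\pi^*(\omega_1),\pi^*(\omega_2)\}$, fix $\hat z\in(t,\bar z)$, and set
$$
\ell=1+\sup_{z>t}\phi_2(z),\qquad q=\frac{\phi_2(\hat z)}\ell\in(0,1),\qquad \underline z=t+\frac{\hat z-t}{\ell+2}.
$$
Give $\omega_0,\omega_1,\omega_2$ masses $\ell,h,1$, and let $f=h\phi_1+\phi_2$. Take $h\in(0,1)$ so small that $f(\underline z)<\ell$ and $f(\bar z)<q\ell$.

Suppose $z\ge\underline z$ and $f(z)\ge q\ell$. Then $z<\bar z$, and the segments $h(\delta_{\omega_1}+\phi_1(z)\delta_{\omega_0})$ and $\delta_{\omega_2}+\phi_2(z)\delta_{\omega_0}$ form a plan with margin $z$. Its remainder is mass $y_z(\mu_0)=\ell-f(z)>0$ at $\omega_0$. Thus
$$
P_\chi\ge z|\mu_0|-(z-t)\,y_z(\mu_0).\tag{8}
$$
Taking $z=\hat z$ shows that $P_\chi\ge t|\mu_0|+(\hat z-t)\ge\underline z\,|\mu_0|$.

Suppose, for a contradiction, that $U_\chi=P_\chi$. By Lemma 2, some uniform-price equilibrium outcome earns $P_\chi$, and its top profit satisfies $T\ge\underline z$. Each top segment has $\pi^*\ge T$, so $y_T\le0$ on it by (7). Summing over top segments and using (IC-S) gives $f(T)\ge q\ell$. Hence (8) applies with $z=T$.

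Every segment satisfies
$$
|\lambda_k|(u_k-T)\le-(T-t)\,y_T(\lambda_k).\tag{9}
$$
If $y_T(\lambda_k)\le0$, this follows from $u_k\le T$. Otherwise it follows from (7), $u_k\le\pi^*(\lambda_k)$ and $s(\omega_0,b)\le t$. Summing (9) and comparing with (8) shows that (9) holds with equality in every segment.

Since $y_T(\mu_0)>0$, some segment has $y_T(\lambda_k)>0$. There, equality in (9) gives $u_k<T$. By (7), $s(\lambda_k,a)\le u_k$ and $s(\lambda_k,b)<u_k$ for all $b\ne a$. The margins of the actions taken are bounded by these surpluses and average to $u_k$. So this segment buys $a$ for sure, and $p(a)-c(a)=u_k<T$.

By (IC-S), some top segment has $\lambda_k(\omega_1)>0$. There, equality in (9) gives $y_T(\lambda_k)=0$, and the strict form of (7) gives $s(\lambda_k,b)<T$ for all $b\ne a$. Its target is therefore $a$, and (1) gives $p(a)-c(a)\ge T$. This is a contradiction. ∎

### A.2 Proof of Proposition 3

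**Upper bound.** Take a plan $(z,\Lambda)$ of value $V$ with $\pi^*(\omega)<z$ on the support of $R$. If $R=0$, then $V\le U_\chi$ by Lemma 1(a). Otherwise, since some state has $\pi^*(\omega)\ge z$, we can label the states so that $R=x\delta_{\omega_1}$, with $x\le\chi$ and
$$
t:=\pi^*(\omega_1)<z\le\pi^*(\omega_2).
$$
By convexity of $\pi^*$, the beliefs with $\pi^*<z$ form an interval that contains the endpoint $\delta_{\omega_1}$. Its complement is also an interval, so $\pi^*(\Lambda)\ge z$. Raising $z$ only raises the value, so we may assume $z=\pi^*(\Lambda)=s(\Lambda,b)$ for some product $b$. By Lemma 1(a),
$$
V=z|\Lambda|+xt\le U_\chi+\chi t.\tag{10}
$$
If $t=0$ we are done. Otherwise let $a$ be a product with $s(\omega_1,a)=t$, and put
$$
\theta=|\Lambda|\max\{0,\ s(\Lambda,a)-t\}.
$$

First, $U_\chi\ge t+\theta$. If $\theta=0$, reveal the state and use common margin $t$. If $\theta>0$, reveal nothing and use common margin $s(\mu_0,a)=t+\theta$.

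Second, $U_\chi\ge V-\theta$. If $a=b$, this holds because $V=t+\theta$. Otherwise put margin $t$ on $a$, margin $z-\theta/|\Lambda|\ge t$ on $b$, and prohibitive prices on the other products. Segment $R$ optimally buys $a$. Segment $\Lambda$ gets payoff $\theta/|\Lambda|$ from $b$ and no more from $a$, so it optimally buys $b$ and is top. Profit is $V-\theta$.

Adding the two inequalities gives $t\le2U_\chi-V$. Substituting into (10) yields $(1+\chi)V\le(1+2\chi)U_\chi$, and Lemma 1(b) completes the argument.

**Tightness.** The case $\chi=0$ is trivial, so let $0<\epsilon<\chi$. Costs are zero, and masses and values are as follows.

| State | Mass | $a_1$ | $a_2$ |
|---|---|---|---|
| $\omega_1$ | $1$ | $1$ | $0$ |
| $\omega_2$ | $\epsilon$ | $\chi/\epsilon$ | $(1+\chi)/\epsilon$ |

The plan with $\Lambda=q\delta_{\omega_1}+\epsilon\delta_{\omega_2}$ and $z=(1+\chi)/(q+\epsilon)>1$ has value $1+2\chi$. It suffices to show that $U_\chi\le(1+\chi)(1+\epsilon)$.

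Take a uniform-price equilibrium outcome with price list $p$ and $T>0$. Write $\nu_{a_1}=(x,\epsilon f)$ and $\nu_{a_2}=(y,\epsilon g)$, where $x+y\le1$ and $f+g\le1$. By (1), profit is at most $\Pi=p(a_1)|\nu_{a_1}|+p(a_2)|\nu_{a_2}|$, and
$$
p(a_1)|\nu_{a_1}|\le x+\chi f,\qquad p(a_2)|\nu_{a_2}|\le(1+\chi)g.
$$
If $x\le f$, these give $\Pi\le1+\chi$. So suppose $x>f$, in which case $p(a_1)\le1+\chi f/x\le1+\chi$.

If some top segment has target $a_1$, then $T\le1+\chi$ and profit is at most $(1+\chi)(1+\epsilon)$. Otherwise (2) gives $y\ge q$, so $x\le\chi$. The segments with target $a_2$ weakly prefer it to $a_1$, so $(p(a_2)-p(a_1))|\nu_{a_2}|\le g-y$. Therefore
$$
\Pi\le p(a_1)(x+y+\epsilon)+1-f-y\le1+x+\frac fx(\chi-x)+(1+\chi)\epsilon\le(1+\chi)(1+\epsilon).
$$
Letting $\epsilon\to0$ proves tightness. ∎
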